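# VARIANCE REDUCTION WITH EXACTLY UNCHANGED BIAS IN LOCAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Error-dependent smoothing reduces the variance of a local-linear estimator while retaining the leading term of its bias at each fixed smooth regression function. We determine when variance can be reduced with no change in bias at all, for every sample size and every function in a class such as that with bounded first and second derivatives. Suppose the errors are independent, with a known common density and finite variance, and that their characteristic function $\phi$ has positive, nonincreasing modulus on $[0,\infty)$. Among estimators that grow at most linearly in the responses, such a reduction is possible if and only if $\int_1^\infty t^{-2}\log|\phi(t)|\,dt$ converges. In the convergent case we find the least asymptotic worst-case variance and attain it uniformly over the class. In the divergent case the estimator is determined by its bias. Variance can be asymptotically halved for double-exponential errors, even of unknown scale, but cannot be reduced at all for Student's $t$ or Normal errors. For Normal errors and the Epanechnikov kernel we also find the exact price of retaining bias only to first order at fixed functions. A 24% variance reduction multiplies worst-case median bias over Fan's class by at least about 2.49, and a linear estimator attains this bound.

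*Key words and phrases:* Completeness, error-dependent smoothing, Fisher information, nonparametric regression, quasi-analyticity, unbiased estimation.

## 1. Introduction

Several methods reduce the variance of a local-linear estimator without disturbing the leading term of its bias. They include residual-dependent bandwidths (Cheng and Hall (2002)), combination of estimates at neighbouring points (Cheng, Peng and Wu (2007)), and estimation of the score function of the errors (Linton and Xiao (2007), Young, Shah and Samworth (2026)). The first two are justified at fixed regression functions, where superefficiency can occur (Brown, Low and Zhao (1997)). Score-based methods replace the error variance by the reciprocal of Fisher information. In every case bias is retained only approximately. In related semiparametric problems the bias caused by a pilot estimator can be pushed to any fixed order (e.g., Bonhomme, Jochmans and Weidner (2024), Jin, Mackey and Syrgkanis (2025)), but in general a remainder is left.

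In this paper we ask for the most that "no effect on bias" can mean. We seek an estimator whose expectation equals that of the local-linear estimator throughout a smoothness class, and whose variance is uniformly smaller. Such an estimator improves mean squared error at all functions in the class simultaneously. It also inherits every bias bound and every linear bias correction available for the original.

Cheng and Hall (2002) obtained variance reductions of 24% for Normal errors and 35% for double-exponential errors. They found that gains tend to grow with tail weight, and pointed out that their results hold only for single functions. When bias must be retained exactly, what matters is instead the roughness of the error density. For a known density whose characteristic function $\phi$ has positive, nonincreasing modulus, and for estimators of linear growth, the criterion is convergence of
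$$\Lambda=\int_1^\infty t^{-2}\log\frac1{|\phi(t)|}\,dt. \tag{1.1}$$
If $\Lambda<\infty$ then variance can be reduced, and we give the sharp factor. If $\Lambda=\infty$ then no other estimator has the same bias. The gain is 50% for double-exponential errors, and nothing for Student's $t$ errors, however heavy their tails, provided the variance is finite.

Any improvement must come from adding an unbiased estimator of zero (Lehmann and Scheffé (1950)), and the best addition at a single parameter value is given by a projection (Barankin (1949)). A location family on the whole line has no nontrivial bounded estimator of zero unless $\phi$ vanishes somewhere (Ghosh and Singh (1966); see Mattner (1993) for unbounded estimators). We therefore use corrections that are unbiased only when a pilot estimator is accurate. The difficulty is to remove the bias arising when it is not. We do this by multiplying two conditionally independent statistics, of which one or the other always has mean zero. We have not seen this device elsewhere. The analytic tool behind (1.1) is the gap theorem of Levinson (1940); Levinson and McKean (1964) used related approximation theory for Gaussian processes.

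Our construction requires knowledge of the error density, whereas score-based methods do not. Some knowledge is unavoidable, as Section 2.3 explains, although for double-exponential errors the scale may be unknown. The variance reductions are asymptotic, and we make no claim about performance in small samples.

## 2. Methodology and Main Results

### 2.1. Model and estimator

We observe
$$Y_i=g(x_i)+\epsilon_i,\qquad 1\le i\le n. \tag{2.1}$$
The design points are distinct and, except in Section 2.4, are treated as fixed. The errors are independent copies of $\epsilon$, which has density $p$, mean zero and variance $\sigma^2<\infty$.

Write the local-linear estimator of $g(x)$ as $\hat g=\sum_i w_iY_i$. Put $W=\sum_i w_i^2>0$, so that $\operatorname{var}\hat g=\sigma^2W$. Let $N$ be the number of nonzero weights, and put $\ell=\lceil\log n\rceil$. We make two assumptions.

(A$_1$) The class $\mathcal G$ of regression functions is equicontinuous at $x$. For some $C>0$ it contains every $g$ for which $|g|$, $|g'|$ and $|g''|$ are bounded by $C$.

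(A$_2$) There are intervals $J_n$, containing $x$ and with lengths tending to zero, such that for large $n$, $J_n$ contains all design points with $w_i\ne0$ and at least $N+4\ell^3$ others. We call these other points *auxiliary*.

Fan's (1993) class satisfies (A$_1$) once a bound is placed on $g'(x)$. Assumption (A$_2$) holds for compactly supported kernels and bandwidths tending to zero, if the design is equispaced. It also holds for almost every sample from a design density that is continuous and positive at $x$. Sections 2.1–2.3 use nothing else about the weights, so they cover higher-order methods, derivative estimators and boundary points.

Call an estimator $T$ *bias-preserving* if it has finite variance and
$$E_gT=E_g\hat g\qquad\text{for all } g\in\mathcal G.$$
Say that $T$ has *linear growth* if $|T|\le B(1+\sum_i|Y_i|)$, where the constant $B$ may depend on $n$ and the design.

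Our estimator is built from a number $\eta>0$ and two bounded measurable functions $\psi$ and $a$, satisfying
$$E\psi(\epsilon+t)=0\ \ (|t|\le2\eta),\qquad Ea(\epsilon+t)=0\ \ (|t|\ge\eta),\qquad E\{1-a(\epsilon)\}^2<1. \tag{2.2}$$
Whenever $Ea(\epsilon)\ne0$, the last condition can be arranged by multiplying $a$ by a constant.

Divide $\ell^3$ auxiliary responses into $\ell^2$ groups of size $\ell$. Let the pilot $\tilde g$ be the median of the group means, a standard robust estimator, and put $\hat\epsilon_i=Y_i-\tilde g$. With $\mathcal B$ denoting a set of $\ell$ further auxiliary indices, define
$$S=\sum_i w_i\,\psi(\hat\epsilon_i),\qquad G=1-\prod_{i\in\mathcal B}\{1-a(\hat\epsilon_i)\},\qquad T=\hat g+GS. \tag{2.3}$$
Let $\xi_n$ be the supremum over $g\in\mathcal G$ of the oscillation of $g$ on $J_n$. By (A$_1$), $\xi_n\to0$. For the finitely many $n$ with $\xi_n>\eta$, or with too few auxiliary points, take $T=\hat g$.

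The error-dependent correction $S$ has conditional mean zero when the pilot is accurate. The factor $G$ is then close to 1. When the pilot is inaccurate, $G$ has conditional mean exactly zero.

**Theorem 2.1.** *Assume* (A$_1$), (A$_2$) *and* (2.2). *Then $T$ is bias-preserving for every $n$, and $\operatorname{var}_g(T)/W\to E\{\epsilon+\psi(\epsilon)\}^2$ uniformly in $g\in\mathcal G$.*

### 2.2. Theory for known error distribution

Write $\mathcal Fu(t)=\int e^{ity}u(y)\,dy$, $\phi=\mathcal Fp$ and $\omega=-\log|\phi|$. We assume the following.

(A$_3$) The function $|\phi|$ is positive and nonincreasing on $[0,\infty)$.

This holds for all Normal scale mixtures and all self-decomposable laws (see Steutel and van Harn (2004)). Examples are the Normal, Student's $t$, logistic and double-exponential distributions, and the centred gamma and lognormal distributions. Symmetry is not required.

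Let $\mathcal M$ be the space of real, continuous, compactly supported functions $\mu$ with $\int|\mathcal F\mu|\,e^{\omega}<\infty$. Let $\mathcal M_0$ consist of those that vanish near the origin. For $\mu\in\mathcal M$ define, as in deconvolution (Stefanski and Carroll (1990)),
$$\psi_\mu(y)=\frac1{2\pi}\int e^{-ity}\,\frac{\mathcal F\mu(t)}{\phi(-t)}\,dt. \tag{2.4}$$
This function is real and bounded, and $E\psi_\mu(\epsilon+t)=\mu(t)$ for all $t$. Put
$$v=\inf_{\mu\in\mathcal M_0}E\{\epsilon+\psi_\mu(\epsilon)\}^2 .$$

**Theorem 2.2.** *Assume* (A$_1$)–(A$_3$), *and define $\Lambda$ by* (1.1).

(a) *If $\Lambda<\infty$ then $v<\sigma^2$. There are bias-preserving estimators $T$, of linear growth, for which $\operatorname{var}_g(T)/W\to v$ uniformly in $g\in\mathcal G$. For each $n$, every bias-preserving estimator satisfies $\sup_{g\in\mathcal G}\operatorname{var}_g(T)\ge vW$.*

(b) *If $\Lambda=\infty$ then, for each $n$, every bias-preserving estimator of linear growth equals $\hat g$ almost surely. The growth restriction may be omitted if $p(y)\asymp(1+|y|)^{-\gamma}$ on the real line for some $\gamma>3$.*

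For sufficiently rough densities, exact retention of bias costs nothing relative to score-based methods. Let $\mathcal I=\int(p')^2/p$ denote Fisher information, taken to be infinite if $p$ is not absolutely continuous.

**Corollary.** *If* (A$_3$) *holds and $\liminf_{t\to\infty}t^2|\phi(t)|>0$, then $\Lambda<\infty$ and $v=1/\mathcal I$.*

The growth restriction in part (b) cannot always be dropped. For the equal mixture of N$(0,1)$ and N$(0,2)$, $\phi$ has a complex zero $z$ with $z^2=2\pi i$. In that case $\hat g+\operatorname{Re}\exp(izY_1)$ is bias-preserving.

### 2.3. Theory for unknown scale

By (A$_1$), the vectors $(g(x_1),\ldots,g(x_n))$ fill a cube about the origin. Completeness of exponential families then shows that an estimator which is bias-preserving under Normal errors equals $\hat g$ almost everywhere. Hence no improvement is possible if the error density is known only to lie in a family containing a Normal density. However, complete knowledge of $p$ is not always necessary.

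**Theorem 2.3.** *Assume* (A$_1$) *and* (A$_2$), *and let $p(y)=(2b)^{-1}e^{-|y|/b}$, where $b>0$ is unknown. There are estimators $T$, not depending on $b$, that are bias-preserving for every $b$ and every $n$. For each $b$ they satisfy $\operatorname{var}_g(T)/\operatorname{var}(\hat g)\to\frac12$ uniformly in $g\in\mathcal G$.*

By Theorem 2.2 and its corollary, the factor $\frac12$ cannot be improved even if $b$ is known.

### 2.4. The price of variance reduction for Normal errors

Low (1995) showed, for Gaussian white noise, that linear estimators give the best trade-off between maximum bias and maximum variance. We give a sharp bound that assumes only a limiting distribution at one function.

Let the errors be N$(0,\sigma^2)$. Let the design be a random sample, independent of the errors, from a density $f$ that is continuous and positive at $x$. Use the Epanechnikov kernel, with bandwidth $h$ satisfying $nh^5\to c\in(0,\infty)$, and put $\tau^2=3\sigma^2/\{5cf(x)\}$. In this setting the performance described by Cheng and Hall (2002, formula (2.3)) is that
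$$h^{-2}\{T-g(x)\}\to \mathrm N\big(g''(x)/10,\ \rho^2\tau^2\big) \tag{2.5}$$
in distribution for each twice continuously differentiable $g$. Their optimal factor is $\rho^2\approx0.757$, and $\hat g$ has $\rho=1$.

Let $\mathcal C$ be Fan's class, of functions satisfying $|g(u)-g(x)-g'(x)(u-x)|\le C(u-x)^2$ for all $u$. The largest absolute conditional bias of $\hat g$ over $\mathcal C$ is asymptotic to $Ch^2/5$. Write $\Phi$ for the standard Normal distribution function.

**Theorem 2.4.** *Let $0<\rho\le1$. If an estimator $T$ satisfies* (2.5) *at the single function $g_0(u)=C(u-x)^2$, then there are $g_n\in\mathcal C$ such that, for all $z$,*
$$\liminf_{n\to\infty}P_{g_n}\Big[h^{-2}\{T-g_n(x)\}\le-(2\rho^{-4}-1)\,\frac C5+z\rho\tau\Big]\ge\Phi(z).$$
*Conversely, there is a linear estimator that satisfies* (2.5) *for every twice continuously differentiable $g$, and whose largest absolute conditional bias over $\mathcal C$ is $\{1+o_p(1)\}(2\rho^{-4}-1)Ch^2/5$.*

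Thus worst-case median bias is inflated by at least the factor $2\rho^{-4}-1$. This is about 2.49 when $\rho^2\approx0.757$.

## 3. Numerical Properties

The table compares the variance factors of Cheng and Hall (2002) with the best factors available to bias-preserving estimators. The entries are large-sample limits, not simulation results.

| Error distribution | Bias retained to first order, at fixed $g$ (Cheng and Hall) | Bias retained exactly, throughout $\mathcal G$ |
|---|---|---|
| Uniform | 0.842 | 0 |
| Double-exponential | 0.650 | 1/2 |
| Normal | 0.757 | 1 |
| Student's $t_5$ | 0.676 | 1 |

For Student's $t$, $\phi$ decays exponentially and $p$ has power tails. Therefore Theorem 2.2(b) applies with no growth restriction.

The uniform distribution on $[-1,1]$ violates (A$_3$), but Theorem 2.1 applies directly. For $\eta<\frac12$, let $\beta$ be smooth and supported in $[-\eta,\eta]$, with $\beta(0)>0$. Take $\psi(y)=-y\,I(|y|\le1-2\eta)$, and take $a(y)$ proportional to $\sum_{j\ge0}\beta'(y-2j-1)$. Then $Ea(\epsilon+t)$ is proportional to $\beta(t)$, so (2.2) holds, and $E\{\epsilon+\psi(\epsilon)\}^2\le2\eta$. Now let $\eta\to0$ slowly with $n$.

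Tail weight does not determine the answer. Mix the $t_5$ distribution with a proportion $\delta>0$ of a double-exponential distribution. The order of the tails is unchanged, but now the corollary applies. Since Fisher information is convex and lower semicontinuous, the best factor converges to $0.8$ as $\delta\downarrow0$. At $\delta=0$ it equals 1.

## Appendix

Throughout, $B$ denotes a generic finite constant.

### A.1. Proof of Theorem 2.1

Assume $\xi_n\le\eta$. For the indices used in $S$ and $G$, put $t_i=g(x_i)-\tilde g$. Conditional on $\tilde g$, the corresponding residuals $\hat\epsilon_i=\epsilon_i+t_i$ are independent, and so $S$ and $G$ are independent. Any two of the $t_i$ differ by at most $\eta$.

If all $|t_i|\le2\eta$, then $E(S\mid\tilde g)=0$ by (2.2). Otherwise all $|t_i|>\eta$, and then
$$E(G\mid\tilde g)=1-\prod_{i\in\mathcal B}\{1-Ea(\epsilon+t_i)\}=0.$$
In both cases $E(GS\mid\tilde g)=0$. Since $GS$ is bounded, $T$ is bias-preserving, and $T-ET=\sum_i w_i\epsilon_i+GS$.

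By Chebyshev's inequality, for large $n$ each group mean is within $\xi_n+\ell^{-1/3}$ of $g(x)$ with probability at least $\frac34$. Let $\mathcal E$ be the event that $\tilde g$ is within this distance of $g(x)$. By Hoeffding's inequality,
$$P(\mathcal E^c)\le\exp(-\ell^2/8). \tag{A.1}$$

On $\mathcal E$ we have $\max|t_i|\to0$, uniformly in $g$. Since $\epsilon$ has a density, $\psi(\epsilon+t)$ and $a(\epsilon+t)$ are mean-square continuous in $t$. Hence, uniformly on $\mathcal E$ and in $g$,
$$E\Big\{\Big(\sum_i w_i\epsilon_i+S\Big)^2\Bigm|\tilde g\Big\}=W\big[E\{\epsilon+\psi(\epsilon)\}^2+o(1)\big],$$
$$E\{(1-G)^2S^2\mid\tilde g\}\le BW\big[E\{1-a(\epsilon)\}^2+o(1)\big]^{\ell}=o(W).$$

Whatever the value of $\tilde g$, we have $G^2\le B^\ell$ and $S^2\le BnW$. By (A.1), the contribution of $\mathcal E^c$ to the variance is therefore at most $B^\ell n\exp(-\ell^2/8)\,W=o(W)$. This proves the theorem.

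### A.2. Proof of Theorem 2.2(a)

*Step 1: Narrow densities in $\mathcal M$.* We use a classical infinite convolution. Put $\omega_1(t)=\omega(t)+t^{1/2}$, and define $r_j>0$ by $\omega_1(r_j)=j$ for $j\ge1$. Then
$$\sum_j r_j^{-1}=\int_0^\infty t^{-2}\lfloor\omega_1(t)\rfloor\,dt<\infty.$$
Let $U_j$ be independent and uniform on $[-1,1]$. For large $J$, the variable $\sum_{j>J}eU_j/r_j$ lies in $[-\eta/2,\eta/2]$. Each $j>J$ with $r_j\le|t|$ contributes a factor of modulus at most $e^{-1}$ to its characteristic function. That function is therefore bounded in modulus by $\exp\{J+1-\omega_1(|t|)\}$.

Convolve the density of this variable with itself. For any $\eta>0$ we obtain an even probability density $\beta\in\mathcal M$, supported in $[-\eta,\eta]$, with $\beta(0)>0$.

*Step 2: Attainment.* Given $\mu\in\mathcal M_0$, choose $\eta$ so that $\mu$ vanishes on $[-2\eta,2\eta]$. Then (2.2) holds with $\psi=\psi_\mu$ and with $a$ a suitable multiple of $\psi_\beta$. Apply Theorem 2.1 along a sequence $\mu_j$ approaching the infimum $v$, letting $j$ increase sufficiently slowly with $n$. For each $n$, $T-\hat g$ is bounded, so $T$ has linear growth.

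*Step 3: Proof that $v<\sigma^2$.* The odd part of $\phi'/\phi$ is $-\omega'$. Hence (2.4) gives, for odd $\mu\in\mathcal M$,
$$E\{\epsilon\,\psi_\mu(\epsilon)\}=-\frac i{2\pi}\int\mathcal F\mu(t)\,\frac{\phi'(-t)}{\phi(-t)}\,dt=-\frac i{2\pi}\int\mathcal F\mu(t)\,\omega'(t)\,dt. \tag{A.2}$$
By monotonicity,
$$\int_0^t|\omega'|=\omega(t)\le t\int_t^\infty u^{-2}\omega(u)\,du=o(t).$$
Thus $\omega'$ is an odd tempered distribution. It is not a polynomial, because $\omega(t)=o(t)$ and $\omega''(0)=\sigma^2>0$. Its Fourier transform is therefore not supported at the origin, and there is a real, odd $\mu_0\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int(\mathcal F\mu_0)\,\omega'\ne0$.

For small $\eta$, the function $\mu=\mu_0*\beta$ is odd and belongs to $\mathcal M_0$. By dominated convergence, (A.2) is nonzero when $\eta$ is small enough. Some multiple of $\mu$ then gives $E\{\epsilon+\psi_\mu(\epsilon)\}^2<\sigma^2$.

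*Step 4: Lower bound.* Let $s(\epsilon)$ be the residual after projecting $\epsilon$, in $L^2$, on the closure of $\{\psi_\mu(\epsilon):\mu\in\mathcal M_0\}$. Each such $\psi_\mu(\epsilon)$ has mean $\mu(0)=0$. Therefore
$$Es(\epsilon)=0,\qquad Es(\epsilon)^2=E\{\epsilon s(\epsilon)\}=v.$$
Put $Q=\mathcal F(sp)/\phi$. By (2.4),
$$E\{s(\epsilon)\psi_\mu(\epsilon)\}=\frac1{2\pi}\int\mathcal F\mu(t)\,Q(-t)\,dt, \tag{A.3}$$
and this vanishes for $\mu\in\mathcal M_0$.

Fix $n$, and choose $\eta$ so that every $\theta\in[-\eta,\eta]^n$ equals $(g(x_1),\ldots,g(x_n))$ for some $g\in\mathcal G$. This is possible by (A$_1$), since the design points are distinct. Take $\beta$ as in Step 1, and let $\nu$ be the inverse Fourier transform of the integrable function $Q\,\mathcal F\beta$. Then $\nu(y)$ is the value of (A.3) at $\mu=\beta(\cdot-y)$. Hence $\nu$ is bounded and vanishes outside $[-\eta,\eta]$. Comparing Fourier transforms gives
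$$\nu*p=\beta*(sp). \tag{A.4}$$

Let $T$ be bias-preserving. We may assume that its variance is bounded on $\mathcal G$. Put $D=T-\hat g$ and $m(\theta)=ED(\theta_1+\epsilon_1,\ldots,\theta_n+\epsilon_n)$, so that $m$ vanishes on $[-\eta,\eta]^n$.

Now take the $\theta_i$ to be independent with density $\beta$, and independent of the errors, and put $Y_i=\theta_i+\epsilon_i$. By (A.4) and Fubini's theorem,
$$E\{D\,s(\epsilon_i)\}=\int m(\theta)\,\nu(\theta_i)\prod_{j\ne i}\beta(\theta_j)\,d\theta=0.$$
With $Z=\sum_iw_is(\epsilon_i)$, it follows that
$$E[\{T-E(T\mid\theta)\}Z]=E\Big\{\Big(\sum_iw_i\epsilon_i+D\Big)Z\Big\}=vW=EZ^2.$$
The Cauchy–Schwarz inequality gives $E\operatorname{var}(T\mid\theta)\ge vW$, as required.

### A.3. Proof of Theorem 2.2(b)

We use two classical results.

(L) Suppose $u\in L^1(\mathbb R)$ vanishes on an interval, and $|\mathcal Fu(t)|\le B\exp\{-\omega_2(|t|)\}$ for large $|t|$. If $\omega_2$ is nonnegative and nondecreasing, and $\int_1^\infty t^{-2}\omega_2(t)\,dt=\infty$, then $u=0$ almost everywhere (Levinson (1940); Koosis (1988), Chapter VII).

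(W) Suppose $d\ge0$, $E|\epsilon|^d<\infty$, $\phi$ has no real zero, and $\mathcal Fu\in C_c^\infty$. Then $u=p*k$ for some $k$ with $\int(1+|y|)^d|k(y)|\,dy<\infty$. This is Wiener's lemma for weighted convolution algebras (Reiter and Stegeman (2000)).

Define $D$ and $m$ as in Step 4 of Section A.2. Then $m$ vanishes on a cube about the origin. We treat two cases together.

In Case 1, $T$ has linear growth, and we put $d=1$. In Case 2, $p(y)\asymp(1+|y|)^{-\gamma}$, and we put $d=\gamma/2$. In Case 2, $D$ has finite second moment when $g=0$, and
$$p(y-t)\le B(1+|t|)^\gamma p(y). \tag{A.5}$$
In both cases $D$ defines a tempered distribution, $E|\epsilon|^d<\infty$, and
$$E|D(\theta_1+\epsilon_1,\ldots,\theta_n+\epsilon_n)|\le B\prod_i(1+|\theta_i|)^d. \tag{A.6}$$

Fix $\theta_2,\ldots,\theta_n$ in the cube, and define
$$D_1(y)=ED(y,\theta_2+\epsilon_2,\ldots,\theta_n+\epsilon_n),\qquad m_1(t)=\int D_1(y)\,p(y-t)\,dy.$$
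In Case 1, $|D_1(y)|\le B(1+|y|)$. In Case 2, $\int D_1^2\,p<\infty$. In both cases $m_1$ is continuous, grows at most polynomially, and vanishes on an interval.

Take $u\not\equiv0$ with $\mathcal Fu$ smooth and supported in $[-1,1]$, and put $q=p*|u|$. We claim that
$$\int|D_1|\,q^{3/4}<\infty. \tag{A.7}$$
In Case 1, Hölder's inequality bounds the integral by
$$B\Big\{\int(1+|y|)^2q(y)\,dy\Big\}^{3/4}\Big\{\int(1+|y|)^{-2}\,dy\Big\}^{1/4}<\infty.$$
In Case 2, (A.5) gives $q\le Bp$, so the integral is at most $B(\int D_1^2p)^{1/2}(\int p^{1/2})^{1/2}<\infty$.

Now $\mathcal F(um_1)(z)=\int D_1k_z$, where $k_z$ is the convolution of $p$ with $t\mapsto e^{izt}u(t)$. Clearly $|k_z|\le q$. Also $\mathcal Fk_z(t)=\phi(t)\,\mathcal Fu(t+z)$, so Fourier inversion and (A$_3$) give $|k_z|\le B\exp\{-\omega(|z|-1)\}$ for $|z|\ge1$. Combining the two bounds with (A.7), we obtain
$$|\mathcal F(um_1)(z)|\le B\exp\{-\omega(|z|-1)/4\},\qquad|z|\ge1.$$
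By (L), $um_1=0$. Since $u$ is entire, its zeros are isolated, and so $m_1\equiv0$. Repeating the argument for each coordinate in turn shows that $m\equiv0$ on $\mathbb R^n$.

Finally, let $\mathcal Fu_i\in C_c^\infty$ for $1\le i\le n$, and use (W) to write $u_i=p*k_i$. By (A.6) and Fubini's theorem,
$$\int D(y)\prod_iu_i(y_i)\,dy=\int m(\theta)\prod_ik_i(\theta_i)\,d\theta=0.$$
Such products span a dense subspace of Schwartz space. Hence $D=0$ almost everywhere.

### A.4. Proof of the Corollary

Here $e^{\omega(t)}\le B(1+t^2)$, so $\Lambda<\infty$ and $\mathcal M$ contains all real functions in $C_c^\infty$. By the Riemann–Lebesgue lemma, the function $Q$ at (A.3) is $o(t^2)$. Since (A.3) vanishes on $C_c^\infty(\mathbb R\setminus\{0\})$, $Q$ is a polynomial, necessarily of degree at most one.

We have $Q(0)=0$ and $Q'(0)=iE\{\epsilon s(\epsilon)\}=iv$. Therefore $Q(t)=ivt$, which means that $sp=-vp'$ in the sense of distributions. If $v>0$, then $p$ is absolutely continuous and $\mathcal I=Es(\epsilon)^2/v^2=1/v$.

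It remains to show that $\mathcal I<\infty$ implies $v>0$. In that case put $s_0=-p'/p$. Then $E\{\epsilon s_0(\epsilon)\}=1$, and $E\{s_0(\epsilon)\psi_\mu(\epsilon)\}=\mu'(0)=0$ for $\mu\in\mathcal M_0$. The Cauchy–Schwarz inequality gives $v\ge1/\mathcal I>0$.

### A.5. Proof of Theorem 2.3

We modify $S$ and $G$, keeping the notation of Section A.1. Fix $\eta>0$, and put
$$\chi(y)=\operatorname{sgn}(y)\,I(|y|>2\eta),\qquad \zeta(y)=\chi(y)\,(|y|-2\eta).$$
Lack of memory of the exponential distribution implies that, for $|t|\le2\eta$,
$$E\zeta(\epsilon+t)=b\,E\chi(\epsilon+t),\qquad E|\zeta(\epsilon+t)|=b\,E|\chi(\epsilon+t)|. \tag{A.8}$$
Let $A_1$ and $A_2$ be the averages of $|\zeta(\hat\epsilon_i)|$ and $|\chi(\hat\epsilon_i)|$, respectively, over $N+\ell$ auxiliary points not used by the pilot. Define
$$S=\sum_iw_i\{A_1\chi(\hat\epsilon_i)-A_2\zeta(\hat\epsilon_i)\}.$$
By (A.8), $E(S\mid\tilde g)=0$ whenever all $|t_i|\le2\eta$, whatever the value of $b$.

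Next take smooth $\mu_1,\mu_2$, supported in $[-\eta,\eta]$, with $\mu_1(0)=1$, $\mu_2(0)=0$, $\mu_2\ge0$ and $\mu_2\not\equiv0$. Put
$$a(y_1,y_2)=\mu_1(y_1)\mu_2''(y_2)-\mu_1''(y_1)\mu_2(y_2).$$
Since $\phi(t)=(1+b^2t^2)^{-1}$, we have $b^2E\mu_j''(\epsilon+t)=E\mu_j(\epsilon+t)-\mu_j(t)$. Consequently
$$b^2Ea(\epsilon_1+t_1,\epsilon_2+t_2)=\mu_1(t_1)\,E\mu_2(\epsilon+t_2)-\mu_2(t_2)\,E\mu_1(\epsilon+t_1).$$
For every $b$, this is zero when $|t_1|,|t_2|\ge\eta$ and positive when $t_1=t_2=0$.

Given a compact set $\mathcal K\subset(0,\infty)$, choose $\lambda>0$ so small that $E\{1-\lambda a(\epsilon_1,\epsilon_2)\}^2<1$ for all $b\in\mathcal K$. Let $G=1-\prod\{1-\lambda a(\hat\epsilon_i,\hat\epsilon_j)\}$, where the product is over $\ell$ disjoint pairs of further auxiliary points. As in Section A.1, $T=\hat g+GS$ is bias-preserving for every $b>0$ once $\xi_n\le\eta$. For smaller $n$ take $T=\hat g$.

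The remaining bounds are uniform in $g$ and in $b\in\mathcal K$. On $\mathcal E$, conditional on $\tilde g$, the variables $A_1$ and $A_2$ have means $b\bar A$ and $\bar A$, where $\bar A\to e^{-2\eta/b}$. Their variances are $O\{(N+\ell)^{-1}\}$.

By symmetry, $E\chi(\epsilon+t_i)$ and $E\zeta(\epsilon+t_i)$ tend to zero. Also $(\sum_i|w_i|)^2\le NW$. Hence $\sum_iw_i\chi(\hat\epsilon_i)$ and $\sum_iw_i\zeta(\hat\epsilon_i)$ have conditional second moments $O(W)+o(NW)$. By conditional independence, replacing $A_1$ and $A_2$ by their means changes $S$ by $o(W)$ in mean square. The calculation in Section A.1 then applies on $\mathcal E$, with $\psi=e^{-2\eta/b}(b\chi-\zeta)$.

On $\mathcal E^c$, the conditional second moment of $T-ET$ is at most $B^\ell nW\{1+|\tilde g-g(x)|\}^2$. The variable $|\tilde g-g(x)|$ is bounded by $\xi_n$ plus the largest of $\ell^3$ absolute errors, so its fourth moment is $O(\ell^3)$. By (A.1) and the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $o(W)$. Therefore
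$$\operatorname{var}_g(T)/W\to E\big[\epsilon+e^{-2\eta/b}\{b\chi(\epsilon)-\zeta(\epsilon)\}\big]^2 .$$
As $\eta\to0$ the right-hand side tends to $b^2=\sigma^2/2$. To finish, take $\eta=1/j$ and $\mathcal K=[1/j,j]$, and let $j$ increase sufficiently slowly with $n$.

### A.6. Proof of Theorem 2.4

Put $g_n(u)=g_0(u)+2C\{\rho^{-4}h^2-(u-x)^2\}_+$. Then $g_n(x)=2C\rho^{-4}h^2$, $g_n'(x)=0$ and $|g_n(u)-g_n(x)|\le C(u-x)^2$, so $g_n\in\mathcal C$. In probability,
$$\sigma^{-2}\sum_i\{g_n(x_i)-g_0(x_i)\}^2\to\Delta^2=\tfrac{64}{15}\,C^2\rho^{-10}\,c\,f(x)/\sigma^2,$$
and $\rho\tau\Delta=\frac85C\rho^{-4}$. The log-likelihood ratio of $g_n$ to $g_0$ is asymptotically N$(-\Delta^2/2,\Delta^2)$ under $g_0$, and N$(\Delta^2/2,\Delta^2)$ under $g_n$.

By (2.5), the event $\{h^{-2}T>C/5+(z+\Delta)\rho\tau\}$ has limiting probability $1-\Phi(z+\Delta)$ under $g_0$. By the Neyman–Pearson lemma, the upper limit of its probability under $g_n$ is at most $1-\Phi(z)$. The first assertion follows on noting that
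$$C/5+\rho\tau\Delta-h^{-2}g_n(x)=-(2\rho^{-4}-1)\,C/5.$$

For the converse we use a generalised jackknife (Schucany and Sommers (1977)). Let $\hat g_1$ and $\hat g_2$ be local-linear estimators with bandwidths $h_1=h/\rho^2$ and $h_2$, where $h_2\to0$ and $h_2/h\to\infty$. Put
$$\alpha=(\rho^{-4}-1)\,h^2/h_2^2,\qquad T=(1+\alpha)\hat g_1-\alpha\hat g_2.$$
Since $\alpha\to0$, the conditional variance of $T$ is asymptotic to $\rho^2\tau^2h^4$. For twice continuously differentiable $g$, its conditional bias is
$$\tfrac1{10}\,g''(x)\{(1+\alpha)h_1^2-\alpha h_2^2\}+o_p(h^2)=\tfrac1{10}\,g''(x)\,h^2+o_p(h^2).$$
This gives (2.5).

The weights $w_{ji}$ of $\hat g_j$ reproduce linear functions, and satisfy $\sum_i|w_{ji}|(x_i-x)^2=\{1+o_p(1)\}h_j^2/5$. So the absolute conditional bias of $T$ over $\mathcal C$ is at most
$$\{1+o_p(1)\}\,C\{(1+\alpha)h_1^2+\alpha h_2^2\}/5=\{1+o_p(1)\}(2\rho^{-4}-1)\,Ch^2/5.$$
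The first assertion, applied to this conditionally Normal estimator, shows that the bound is attained.
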